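# Existence of a Preinvexity Kernel Satisfying Assumption C Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Yang, and Teo characterized preinvexity by invariant monotonicity of the gradient and an endpoint inequality, for a given kernel satisfying Assumption C. We show that the kernel cannot be eliminated from this characterization. No algorithm decides whether an integer polynomial on $\mathbb R^n$ is preinvex with respect to some kernel satisfying Assumption C. This holds for a suitable fixed $n$ and bounded degree, whether the kernel is arbitrary, Borel, or semialgebraic. For one polynomial, the existence of such a kernel is equivalent to the continuum hypothesis. An explicit polynomial in ten variables has such a kernel but no Borel one. In contrast, we eliminate the kernel from the corresponding statement on pseudoinvexity, for $C^1$ functions without minimizers on $\mathbb R^n$, $n\ge3$.

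**Key Words.** Preinvex functions, pseudoinvex functions, invariant monotone maps, Assumption C, undecidability.

## 1. Introduction

Invexity (Ref. 1) and preinvexity (Ref. 2) are defined through an auxiliary map $\eta$, called the kernel. For invexity, the kernel can be eliminated: a differentiable function is invex for some $\eta$ exactly when its stationary points are global minimizers (Ref. 3). Preinvexity for some $\eta$ is also a first-order property, since each value $\eta(x,y)$ can be chosen separately. By Tarski's theorem, both properties are decidable for integer polynomials.

Much of the later theory requires the kernel to satisfy two identities introduced by Mohan and Neogy (Ref. 4), known as Condition C or Assumption C. Under this assumption, Yang, Yang, and Teo (Ref. 5) related several kinds of generalized invexity to generalized invariant monotonicity of the gradient. To apply their theorems, one must first find a kernel. Zălinescu (Ref. 6) pointed out that some kernels proposed in the literature fail Assumption C. Nishioka (Ref. 7) gave rules for constructing invexity kernels.

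The closest lower bounds known to us concern convexity itself. Recognizing convex or pseudoconvex quartic polynomials is NP-hard (Ref. 8); see also Ref. 9. These problems are nevertheless decidable. We know of no earlier lower bound for the existence of a kernel satisfying Assumption C.

This paper determines the logical complexity of that existence problem for preinvex polynomials. The second identity of Assumption C prevents descent segments from crossing. In Sections 2 and 3, we construct polynomials whose descent segments, from a given subspace, are prescribed in advance. In Section 4, we use noncrossing to encode an arbitrary existential second-order sentence about the real field. The existence of a kernel is itself such a sentence, so the lower bound is exact. Section 5 shows that pseudoinvexity behaves differently.

Example 3.1 adapts Laczkovich's graph without a measurable matching (Ref. 10). Corollary 4.3 uses a form of the continuum hypothesis going back to Sierpiński (Ref. 11). Algebraic coloring problems that depend on the size of the continuum are studied in Ref. 12.

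As in Ref. 5, kernels need not be continuous. Our polynomials are unbounded below; Remark 3.1 gives differentiable piecewise polynomial versions that attain their minimum.

## 2. C-Kernels and Descent Rays

Throughout, $f:\mathbb R^n\to\mathbb R$ and $\eta:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$. We work in ZFC. A map is semialgebraic if its graph is a finite Boolean combination of sets defined by polynomial inequalities. We use the following standard facts.

- Quantifiers over the reals can be eliminated effectively, and a semialgebraic family of nonempty sets has a semialgebraic selection (Ref. 13).
- An injective Borel map from a Borel subset of one Euclidean space into another has a Borel image and a Borel inverse (Ref. 14, Section 15).

**Definition 2.1.** See Ref. 2. The function $f$ is preinvex with respect to $\eta$ if
$$f(y+\lambda\eta(x,y))\le\lambda f(x)+(1-\lambda)f(y)$$
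for all $x,y$ and all $\lambda\in[0,1]$.

**Assumption A.** See Ref. 5. For all $x,y$, we have $f(y+\eta(x,y))\le f(x)$.

**Assumption C.** See Ref. 4. For all $x,y$ and all $\lambda\in[0,1]$,
$$\eta(y,y+\lambda\eta(x,y))=-\lambda\eta(x,y),\tag{C1}$$
$$\eta(x,y+\lambda\eta(x,y))=(1-\lambda)\eta(x,y).\tag{C2}$$

**Definition 2.2.** A *C-kernel* for $f$ is a map $\eta$ that satisfies Assumption C and with respect to which $f$ is preinvex.

**Remark 2.1.** Let $f$ be differentiable. By Theorem 2.1 of Ref. 5, $\eta$ is a C-kernel for $f$ exactly when Assumptions A and C hold and $\nabla f$ is invariant monotone, that is,
$$\eta(x,y)^T\nabla f(y)+\eta(y,x)^T\nabla f(x)\le0\quad\text{for all }x,y.$$
Our results on C-kernels therefore apply to this system of conditions as well.

The next lemma is standard.

**Lemma 2.1.** If $\eta$ is a C-kernel for a differentiable function $f$, then
$$f(x)-f(y)\ge\eta(x,y)^T\nabla f(y),\tag{1}$$
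$$f(z)-f(y)\ge(z-y)^T\nabla f(y)\quad\text{for }z\in[y,y+\eta(x,y)].\tag{2}$$

**Proof.** Differentiating the preinvexity inequality at $\lambda=0$ gives (1). By (C1), $\eta(y,z)=y-z$. Applying (C1) to the pair $(y,z)$ with $\lambda=1$ gives $\eta(z,y)=z-y$. Hence, (2) is (1) for the pair $(z,y)$. □

**Definition 2.3.** A *descent ray* of $f$ is a line, or a half-line with or without its endpoint, on which $f$ is affine and unbounded below.

If $\mathbb R^n$ is partitioned into descent rays, let $\delta(y)$ be the vector along the ray of $y$ such that
$$f(y+\tau\delta(y))=f(y)-\tau\quad\text{for all }\tau\ge0.\tag{3}$$

**Lemma 2.2.** If $\mathbb R^n$ is partitioned into descent rays of $f$, then $f$ has a C-kernel. If $f$ and $\delta$ are Borel, or semialgebraic, then so is the kernel.

**Proof.** Write $r_+=\max\{r,0\}$, and put
$$\eta(x,y)=\begin{cases}x-y,&\text{if $x,y$ lie on the same ray},\\ (f(y)-f(x))_+\,\delta(y),&\text{otherwise}.\end{cases}\tag{4}$$
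The segment $[y,y+\eta(x,y)]$ lies in the ray of $y$, and $f(y+\eta(x,y))\le f(x)$. This gives preinvexity and (C1).

In the first case of (4), (C2) is immediate. In the second case, the point $z=y+\lambda\eta(x,y)$ satisfies $\delta(z)=\delta(y)$ and
$$(f(z)-f(x))_+=(1-\lambda)(f(y)-f(x))_+,$$
which gives (C2).

Finally, $x$ and $y$ lie on the same ray exactly when $\delta(x)=\delta(y)$ and $x-y\in\mathbb R\delta(y)$. This proves the regularity assertion. □

**Lemma 2.3.** Let $f$ be affine, with gradient $g\ne0$, on an affine subspace $E$ of dimension at least two. Let $\Lambda\subset E$ be a line parallel to $g$, and let $W\subset\Lambda$. Then $E\setminus W$ can be partitioned into descent rays.

**Proof.** Choose $e\neq0$ parallel to $E$ and orthogonal to $g$. The descent rays
$$\{y+\tau(e-g):\tau\ge0\},\qquad y\in\Lambda,$$
partition the half-plane $\Lambda+[0,\infty)e$. Delete those endpoints that belong to $W$. Partition the rest of $E$ into lines parallel to $g$. □

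## 3. Polynomials with Prescribed Descent Rays

Let $R(t,p,v)$ be a polynomial on $\mathbb R\times\mathbb R^m\times\mathbb R^k$.

**Definition 3.1.** A *move* at $s\in\mathbb R^m$ is a pair $(u,v)\in\mathbb R^m\times\mathbb R^k$ such that
$$R(t,s+tu,v)=0\quad\text{for all }t.$$
We call $v$ its *label*. A *selection* assigns a move $(u(s),v(s))$ to every $s\in\mathbb R^m$. It has a *collision* at time $t$ if, for some $s\ne s'$,
$$v(s)=v(s')\quad\text{and}\quad s+tu(s)=s'+tu(s').$$

Choose an integer $\mu$ at least as large as the degree of $R$ in $v$. Then $Q(t,p,q)=t^\mu R(t,p,q/t)$ is a polynomial. Put
$$\beta_1(t)=(t-2)(t-4)(t-6),\qquad\beta_2(t)=(t-1)(t-3)(t-5),$$
and let $\beta=(\beta_1,\beta_2)$ and $\Pi=\beta_1\beta_2$. In the $n=m+2k+7$ variables
$$(t,p,q,a,w,b)\in\mathbb R\times\mathbb R^m\times\mathbb R^k\times\mathbb R^2\times\mathbb R^2\times\mathbb R^{k+2},$$
define
$$f_R=-t+t\,\beta(t)^T(a+tw)+\Pi(t)\Big[(a,q)^Tb+t^3\big(\|b\|^2+Q(t,p,q)^2\big)\Big].\tag{5}$$

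**Theorem 3.1.**

(i) If $R$ has a selection with no collision at any time $t>0$, then $f_R$ has a C-kernel.

(ii) If $f_R$ has a C-kernel, then $R$ has a selection with no collision at any time $t\in(0,1]$.

In each part, if the given object is Borel, or semialgebraic, then the resulting object can be chosen of the same kind.

**Proof.** Write $f=f_R$.

(i) We partition $\mathbb R^n$ into descent rays. First take the rays
$$\{(t,\ s+tu(s),\ tv(s),\ -tw,\ w,\ 0):t\ge0\},\qquad s\in\mathbb R^m,\ w\in\mathbb R^2.\tag{6}$$
On each of them, $f=-t$. They are disjoint because there are no collisions.

Next, fix $t\ne0$ and $p,q,a,b$. On the resulting $w$-plane, $f$ is affine with gradient $t^2\beta(t)\ne0$. The rays (6) meet this plane at most in the point $w=-a/t$. Lemma 2.3, with $\Lambda$ passing through that point, partitions what remains of the plane.

It remains to treat $t=0$. Fix $p,w$, and write $\bar a=(a,q)$, so that $f=720\,\bar a^Tb$. The rays (6) cover exactly the point $(\bar a,b)=(0,0)$. Take the disjoint descent rays
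$$\{(\bar a,-\tau\bar a):\tau\ge0\},\qquad\bar a\ne0.$$
All points with $b=0$ are now covered. For fixed $b\ne0$, the function $f$ is affine in $\bar a$ with gradient $720b$, and the covered values of $\bar a$ lie on the line $\mathbb Rb$. Lemma 2.3 completes the partition, and Lemma 2.2 gives a C-kernel.

Choose the vector $e$ in Lemma 2.3 as a semialgebraic function of $g$. Outside the rays (6), $\delta$ is then the restriction of a semialgebraic map. The parametrization of (6) by $(t,s,w)$ is injective. The facts recalled in Section 2 now show that $\delta$ is Borel, or semialgebraic, whenever the selection is.

(ii) Let $\eta$ be a C-kernel. Fix $\bar x$ with $f(\bar x)=-7$; such a point exists in the hyperplane $t=0$. At $y_s=(0,s,0,0,0,0)$, we have
$$f(y_s)=0,\qquad\nabla f(y_s)=(-1,0,\dots,0).$$
By (1), we may write
$$\eta(\bar x,y_s)=T\,(1,u,v,a',w',b'),\qquad T\ge7.\tag{7}$$
Let $z_s(t)=(t,s+tu,tv,ta',tw',tb')$. By (2), $f(z_s(t))+t\ge0$ on $[0,7]$. Dividing by $t^2$, we obtain, for $0<t\le7$,
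$$\beta(t)^T(a'+tw')+\Pi(t)\Big[(a',v)^Tb'+t^3\|b'\|^2+t\,Q(t,s+tu,tv)^2\Big]\ge0.\tag{8}$$

At $t=1,3,5$, both $\beta_2$ and $\Pi$ vanish, while $\beta_1$ takes the values $-15,3,-3$. Thus, the affine function $a_1'+tw_1'$ is nonpositive at $1$ and $5$ and nonnegative at $3$. It must vanish identically. At $t=2,4,6$, the values of $\beta_2$ are $3,-3,15$, and the same reasoning applies to $a'_2+tw'_2$. Hence, $a'=w'=0$.

Letting $t\downarrow0$ in (8) now gives $(a',v)^Tb'\ge0$. All three terms in the brackets are therefore nonnegative. Since $\Pi<0$ on $(1,2)$, they vanish on that interval. Consequently, the polynomial $R(t,s+tu,v)$ vanishes identically, and (7) defines a selection. This selection inherits the stated regularity from $\eta$.

Suppose that $s\ne s'$ collide at time $t\in(0,1]$, so that $z_s(t)=z_{s'}(t)=z$. By (C2),
$$y_s+\eta(\bar x,y_s)=z+\eta(\bar x,z)=y_{s'}+\eta(\bar x,y_{s'}).$$
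This common endpoint has first coordinate at least $7$, so it differs from $z$. The lines $z_s(\cdot)$ and $z_{s'}(\cdot)$ thus share two points and coincide. This gives $s=s'$, a contradiction. □

**Example 3.1.** We exhibit a polynomial on $\mathbb R^{10}$ that has a C-kernel but no Borel C-kernel. Let $m=k=1$ and $\mu=4$, and put
$$P(s,v)=(25s^2-30sv+25v^2-16)\big((s^2-1)(v^2-1)-1\big),$$
$$R(t,p,v)=(1-t)^4P\big(p/(1-t),v\big).$$
For each $v$, the polynomial $P(\cdot,v)$ is nonzero. Along a move, $(s+tu)/(1-t)$ must therefore be constant. The moves at $s$ are thus the pairs $(-s,v)$ with $P(s,v)=0$. Two points with the same label collide at time $1$.

By Theorem 3.1, it suffices to show that an injective function $v$ with $P(s,v(s))=0$ for all $s$ exists, but cannot be Borel. The argument follows the idea of Ref. 10.

For $|s|>1$, take $v(s)=s/\sqrt{s^2-1}$. These values are distinct and lie outside $[-1,1]$. For $|s|\le1$, the zeros of $P$ are $(0,0)$ and the points
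$$(\cos\theta,\cos(\theta+\alpha)),\qquad\theta\in\mathbb R/2\pi\mathbb Z,\quad\alpha=\arccos(3/5).\tag{9}$$
Regard the points (9) as the edges of a bipartite graph on two copies of $[-1,1]$. Every vertex has degree one or two. The edge $\theta$ shares a vertex with $-\theta$ and with $-\theta-2\alpha$. Since $\alpha/\pi$ is irrational, every component is a one-way or two-way infinite path. Choosing a perfect matching in each component gives the required $v$.

Now suppose that some such $v$ is Borel, and let
$$M=\{\theta:v(\cos\theta)=\cos(\theta+\alpha)\}.$$
With finitely many exceptions, exactly one of $\theta,-\theta$ belongs to $M$. Hence, $M$ has normalized measure $1/2$. By injectivity, and again with finitely many exceptions, at most one of $\theta,-\theta-2\alpha$ belongs to $M$. Both $-M$ and $-M-2\alpha$ therefore equal the complement of $M$ up to null sets. This contradicts the ergodicity of rotation by $2\alpha$.

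**Remark 3.1.** Define the convex, nondecreasing $C^1$ function
$$\chi(\tau)=\begin{cases}\tau,&\tau\ge-7,\\ \tfrac12(\tau+8)_+^2-\tfrac{15}2,&\tau\le-7.\end{cases}$$
The function $\chi\circ f_R$ attains its minimum, and Theorem 3.1 holds for it too. Indeed, every C-kernel for $f_R$ is one for $\chi\circ f_R$. The proof of (ii) also carries over, because $\chi(f_R(z))\ge-t$ implies $f_R(z)\ge-t$ when $t\le7$.

## 4. Preinvex Polynomials and Avoidance Problems

**Definition 4.1.** An *avoidance problem* consists of positive integers $d,r$ and a semialgebraic set $B\subset(\mathbb R^{d+1})^r$, given by a formula with integer coefficients. A *solution* is a function $\varphi:\mathbb R^d\to\mathbb R$ such that no $r$-tuple of points of its graph, repetitions allowed, belongs to $B$.

**Theorem 4.1.** From any avoidance problem, one can compute an integer polynomial $f$ with the following properties.

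(i) The problem has a solution if and only if $f$ has a C-kernel. The equivalence remains true when both objects are required to be Borel, or both semialgebraic.

(ii) Whether or not the problem has a solution, every point lies on a descent ray of $f$, and $f$ is preinvex with respect to a semialgebraic kernel satisfying (C1).

**Proof.** We construct a polynomial $R$ and take $f=f_R$. Three kinds of points, called nodes, will be used. The first kind chooses the values of $\varphi$, the second copies these choices, and the third tests the forbidden tuples.

*Step 1. Nodes.* Let $D=2r(d+1)$ and $J=(1,\infty)$. Define the linear map
$$L=(L_1,\dots,L_r):\mathbb R^D\to(\mathbb R^{d+1})^r$$
by subtracting the second half of the coordinates from the first half. It maps $J^D$ onto $(\mathbb R^{d+1})^r$.

For $c\in\mathbb R^D$, let $c^h$ be obtained by replacing all coordinates after the $h$th by zero. In $\mathbb R^m=\mathbb R\times\mathbb R^{d+1}\times\mathbb R^D$, put
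$$V(\xi)=(-1,(\xi,0),0),\qquad N_h(\ell,c)=(h,\ell,c^h),\qquad K(c)=(D+1,0,c),$$
where $\xi\in\mathbb R^d$, $\ell\in\mathbb R^{d+1}$, and $h=0,\dots,D$. We abbreviate $N_0(\ell,c)$ to $N_0(\ell)$. The *nodes* are

- all points $V(\xi)$;
- the points $N_h(\ell,c)$ with $c\in J^D$;
- the points $K(c)$ with $c\in J^D$ and $Lc\in B$.

One can compute an integer polynomial $G(s,\omega)$, with $\omega\in\mathbb R^j$ for some $j$, such that
$$s\text{ is not a node}\iff G(s,\omega)=0\text{ for some }\omega.$$
To do so, describe the nonnodes by equations and strict inequalities, joined by "and" and "or". Replace each inequality $g>0$ by $\omega_i^2g=1$ with a new variable. Then combine the equations by sums of squares and products.

*Step 2. The polynomial $R$.* Labels lie in $\mathbb R^k=\mathbb R\times\mathbb R^m\times\mathbb R^j$. For $\nu\in\mathbb R^m$, write $[\nu]_1=(1,\nu,0)$ and $[\nu]_2=(2,\nu,0)$. Let $e_0\in\mathbb R^m$ be the first unit vector, and let $e_h$ be the unit vector of the coordinate $c_h$.

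Consider the following finitely many sets of triples $(t,p,v)$. Their real parameters are subject only to the equations shown; in particular, $c$ ranges over all of $\mathbb R^D$.

(a) The set given by $v=(0,p,\omega)$ and $G(p,\omega)=0$.

(b) The $r+3$ sets given by $p=(1-t)s$ and $v=[\nu]_1$, where $(s,\nu)$ has one of the forms
$$\big(V(\xi),N_0((\xi,\rho))\big),\qquad\big(N_0(\ell),N_0(\ell)\big),\qquad\big(N_D(\ell,c),N_D(\ell,c)\big),$$
$$\big(K(c),N_D(L_ic,c)\big),\quad i=1,\dots,r.$$

(c) For each $h=1,\dots,D$, the set given by
$$v=[\nu]_2,\qquad\nu=N_{h-1}(\ell,c),\qquad p=\nu+\sigma e_0+\gamma e_h,\qquad t\gamma=\sigma(1-\sigma).$$

In (b) and (c), $\nu$ ranges over an affine subspace. In (b), $s$ is an affine function of $\nu$. In (c), $\sigma$ and $\gamma$ are coordinates of $p-\nu$. Thus, each set is the zero set of a computable integer polynomial. Let $R$ be the product of these polynomials.

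*Step 3. The moves.* A line on which $R$ vanishes lies in one of the listed sets. Set (a) supplies a move at every nonnode and no move at any node. In each set of type (b), the label determines $s$, and the move is $(-s,[\nu]_1)$.

For type (c), write $\sigma=\sigma_0+\sigma_1t$ and $\gamma=\gamma_0+\gamma_1t$. Comparing coefficients gives
$$\sigma_0(1-\sigma_0)=0,\qquad\gamma_0=\sigma_1(1-2\sigma_0),\qquad\gamma_1=-\sigma_1^2.$$
If $\sigma_0=0$, the starting point is $s=\nu+\gamma_0e_h$. It can be a node only if $\gamma_0=0$, and then $u=0$. If $\sigma_0=1$, the starting point is $s=N_h(\ell,c)$ with $c_h=\gamma_0$, and $u=c_h(\nu-s)$.

The complete list of moves at a node $s$ is therefore as follows.

- At $s=V(\xi)$, the moves are $(-s,[N_0((\xi,\rho))]_1)$, with $\rho\in\mathbb R$.
- At $s=K(c)$, the moves are $(-s,[N_D(L_ic,c)]_1)$, with $i=1,\dots,r$.
- At $s=N_h(\ell,c)$, there are exactly two moves, which we call *on* and *off*. With $\nu=N_{h-1}(\ell,c)$, they are given in the table.

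| Level | On | Off |
|---|---|---|
| $h=0$ | $(0,[s]_2)$ | $(-s,[s]_1)$ |
| $0<h<D$ | $(0,[s]_2)$ | $(c_h(\nu-s),[\nu]_2)$ |
| $h=D$ | $(-s,[s]_1)$ | $(c_h(\nu-s),[\nu]_2)$ |

*Step 4. A solution gives a kernel.* Let $\varphi$ be a solution, with graph $\Phi$. At $V(\xi)$, choose $\rho=\varphi(\xi)$. Let $N_h(\ell,c)$ be on if $\ell\in\Phi$ and off otherwise. At a node $K(c)$, choose the least $i$ with $L_ic\notin\Phi$; it exists because $Lc\in B$. At the nonnodes, choose moves of type (a) semialgebraically.

We check each kind of label for collisions.

- A label of type (a) determines the point using it.
- The label $[N_0(\ell)]_1$, with $\ell=(\xi,\rho)$, is used only by $V(\xi)$ if $\ell\in\Phi$, and only by $N_0(\ell)$ otherwise.
- The label $[N_D(\ell,c)]_1$ is used only by $N_D(\ell,c)$ if $\ell\in\Phi$, and at most by $K(c)$ otherwise.
- The label $[N_{h-1}(\ell,c)]_2$ is used only by $N_{h-1}(\ell,c)$ if $\ell\in\Phi$. Otherwise, it is used by nodes of level $h$ with distinct values of $c_h$. At any time $t>0$, their first coordinates $h-tc_h$ are distinct.

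There is no collision, so Theorem 3.1(i) gives a C-kernel.

*Step 5. A kernel gives a solution.* By Theorem 3.1(ii), there is a selection without collisions in $(0,1]$. Let $\varphi(\xi)$ be the number $\rho$ chosen at $V(\xi)$, and let $\ell=(\xi,\varphi(\xi))$.

The node $N_0(\ell)$ is on, since otherwise it collides with $V(\xi)$ at time $1$. Let $c\in J^D$. If $N_{h-1}(\ell,c)$ is on, then so is $N_h(\ell,c)$, since otherwise the two collide at time $1/c_h<1$. By induction, $N_D(\ell,c)$ is on for every $\ell$ in the graph of $\varphi$ and every $c\in J^D$.

Suppose that some tuple of graph points belongs to $B$, and write it as $Lc$ with $c\in J^D$. Whichever index $i$ the node $K(c)$ chooses, it collides with $N_D(L_ic,c)$ at time $1$. This contradiction shows that $\varphi$ is a solution.

Steps 4 and 5 preserve both kinds of regularity, so (i) is proved.

*Step 6. Proof of (ii).* At a point with $t\ne0$, the function $f$ is affine and nonconstant in $w$. At a point with $t=0$ and $(a,q,b)\ne0$, it is affine and nonconstant in $(a,q)$ or in $b$. Every remaining point starts a ray of the form (6), since every $s$ has a move.

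Hence, every point lies on a descent ray, and there is a semialgebraic map $\delta$ satisfying (3). Define $\eta$ by (4), with the first case replaced by "$f$ is affine on $[x,y]$". Then $f$ is affine on $[y,y+\eta(x,y)]$ and Assumption A holds. Preinvexity and (C1) follow. □

An *existential second-order sentence* has the form $\exists\varphi_1\cdots\exists\varphi_j\,\Theta$. Here, the $\varphi_i$ range over all real functions of specified numbers of real variables, and $\Theta$ is a first-order sentence in $0,1,+,\cdot,<$ and the $\varphi_i$. Sets can be represented by their characteristic functions.

**Corollary 4.1.** From each existential second-order sentence, one can compute an integer polynomial that has a C-kernel if and only if the sentence is true. Conversely, the existence of a C-kernel for a given integer polynomial is such a sentence.

**Proof.** Put $\Theta$ in prenex form and replace its existential quantifiers by Skolem functions. Merge all the functions into one function $\varphi$, using the first argument as an index and padding with zeros. Introduce variables for the arguments and value of each occurrence of $\varphi$. The sentence becomes
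$$\exists\varphi\ \forall\xi_1,\rho_1,\dots,\xi_r,\rho_r,\zeta\quad\Big[\bigwedge_{i=1}^r\varphi(\xi_i)=\rho_i\ \Longrightarrow\ \theta\Big],$$
where $\zeta$ lists the remaining variables, and $\theta$ is quantifier-free and does not contain $\varphi$. Let $B$ consist of the tuples $((\xi_i,\rho_i))_{i\le r}$ for which $\theta$ fails for some $\zeta$. Now apply Theorem 4.1.

For the converse, use the coordinates of $\eta$ as the unknown functions. □

**Corollary 4.2.** There are an integer $n$, an integer polynomial $F$ on $\mathbb R^n\times\mathbb R$, and a noncomputable set $H\subset\mathbb N$ such that

- $F(\cdot,\kappa)$ has a semialgebraic C-kernel if $\kappa\in H$;
- $F(\cdot,\kappa)$ has no C-kernel if $\kappa\in\mathbb N\setminus H$.

Thus, in this fixed dimension and with bounded degree, existence of a C-kernel is undecidable for every class of kernels that contains the semialgebraic ones.

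**Proof.** Let $H$ be recursively enumerable and noncomputable. By the Davis–Putnam–Robinson–Matiyasevich theorem (Ref. 15), there is an integer polynomial $P$ such that $\kappa\in H$ exactly when $P(\kappa,\cdot)$ has a zero in $\mathbb N^j$, where $\mathbb N=\{0,1,\dots\}$. Impose on $\varphi:\mathbb R\to\mathbb R$ the conditions
$$P(\kappa,\varphi(-1),\dots,\varphi(-j))=0,$$
$$\varphi(-i)\ge0\quad\text{and}\quad\varphi(\varphi(-i))=1,\qquad i=1,\dots,j,$$
$$\big[\xi>0\text{ and }\varphi(\xi)=1\big]\ \Longrightarrow\ \big[\xi\ge1\text{ and }\varphi(\xi-1)=1\big].$$
These conditions are universal, so they define an avoidance problem $B_\kappa$ for $\varphi$ itself.

The last condition forces every $\xi\ge0$ with $\varphi(\xi)=1$ to be an integer. Hence, a solution can exist only if $\kappa\in H$. Conversely, let $(\xi_1,\dots,\xi_j)\in\mathbb N^j$ be a zero of $P(\kappa,\cdot)$. Put $\varphi(-i)=\xi_i$, put $\varphi=1$ on $\{0,1,\dots,\max_i\xi_i\}$, and put $\varphi=0$ elsewhere. This is a semialgebraic solution.

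For fixed $d$ and $r$, the set $B$ enters the construction of $R$ only through $G$. The family $B_\kappa$ is semialgebraic in $\kappa$, so one polynomial $G(s,\omega,\kappa)$ and one exponent $\mu$ serve for all $\kappa$. Formula (5) then gives $F$. □

**Corollary 4.3.** One can construct an integer polynomial that, provably in ZFC, has a C-kernel if and only if the continuum hypothesis holds.

**Proof.** By Corollary 4.1, it suffices to express the continuum hypothesis as an existential second-order sentence. Consider the assertion that there are a set $I\subset[0,\infty)$ and a function $g:\mathbb R^2\to\mathbb R$ such that

- $i-1\in I$ whenever $0<i\in I$;
- for all real $\xi,\xi'$, there is an $i\in I$ with $\xi'=g(\xi,i)$ or $\xi=g(\xi',i)$.

Under the continuum hypothesis, well-order $\mathbb R$ in type $\omega_1$. Take $I=\mathbb N$, and let $g(\xi,\cdot)$ enumerate $\xi$ and its predecessors. The assertion follows.

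Conversely, suppose that the assertion holds and $|\mathbb R|>\aleph_1$. The first condition gives $I\subset\mathbb N$. Take $Y\subset\mathbb R$ of cardinality $\aleph_1$ and a real number $\xi\notin g(Y\times I)$. Then $Y\subset g(\{\xi\}\times I)$, which is countable. This is a contradiction. □

## 5. Pseudoinvex Functions

**Definition 5.1.** See Ref. 5. A differentiable function $f$ is pseudoinvex with respect to $\eta$ if
$$f(x)<f(y)\quad\text{implies}\quad\eta(x,y)^T\nabla f(y)<0.$$

Theorem 4.1 of Ref. 5 characterizes this property, under Assumptions A and C, by invariant pseudomonotonicity of $\nabla f$. Strict descent survives small perturbations of a segment, so crossings can be removed. We do this by the usual transfinite method for partitioning space; see Ref. 16.

**Theorem 5.1.** Let $n\ge3$, and let $f\in C^1(\mathbb R^n)$ have no global minimizer. The following statements are equivalent.

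(i) The function $f$ is pseudoinvex with respect to some $\eta$ for which Assumptions A and C hold.

(ii) For all $x,y$, there is a point $z$ such that
$$f(z)<f(x),\qquad(z-y)^T\nabla f(y+\lambda(z-y))<0\quad\text{for all }\lambda\in[0,1].\tag{10}$$

**Proof.** Suppose that (i) holds. Choose $x'$ with $f(x')<\min\{f(x),f(y)\}$, and put $y_\lambda=y+\lambda\eta(x',y)$. By Assumption A, there is a least $\lambda_0\in(0,1]$ with $f(y_{\lambda_0})=f(x')$. For $0\le\lambda<\lambda_0$, pseudoinvexity and (C2) give
$$(1-\lambda)\,\eta(x',y)^T\nabla f(y_\lambda)<0.$$
Thus, $z=y_\lambda$ satisfies (10) when $\lambda<\lambda_0$ is close to $\lambda_0$.

Conversely, suppose that (ii) holds. List the ordered pairs of distinct points as $(x_\alpha,y_\alpha)$, $\alpha<\mathfrak c$, where $\mathfrak c$ is the initial ordinal of the continuum. We construct segments $S_\alpha$ recursively.

Skip stage $\alpha$ if $y_\alpha$ lies on an earlier segment $S_\beta$ with $x_\beta=x_\alpha$ or $x_\alpha\in S_\beta$. Otherwise, choose $z_\alpha$ satisfying (10) for $(x_\alpha,y_\alpha)$, and put $S_\alpha=[y_\alpha,z_\alpha]$. We require that $S_\alpha\setminus\{y_\alpha\}$ avoid all earlier segments and all points $x_\beta$ with $\beta\le\alpha$.

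Such a choice is possible. The points satisfying (10) form a nonempty open set. Since $n\ge3$, the choices excluded by any one segment or point lie in a hyperplane. Fewer than $\mathfrak c$ hyperplanes cannot cover an open set: it contains an arc of a translate of the curve $(\tau,\tau^2,\dots,\tau^n)$, and this arc meets each hyperplane in at most $n$ points.

The segments have the following property.

(∗) If $S_\beta$ is defined and $x=x_\beta$, then $x\notin S_\beta$, and $S_\beta$ is disjoint from every other segment $S_\gamma$ with $x_\gamma=x$ or $x\in S_\gamma$.

The first assertion holds by construction. For $\gamma<\beta$, we have $y_\beta\notin S_\gamma$ because stage $\beta$ was not skipped, and the rest of $S_\beta$ avoids $S_\gamma$. For $\gamma>\beta$ with $x_\gamma=x$, exchange the indices. For $\gamma>\beta$ with $x\in S_\gamma$, the construction forces $y_\gamma=x\notin S_\beta$, and the rest of $S_\gamma$ avoids $S_\beta$. This proves (∗).

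Put $\eta(x,y)=x-y$ if $x=y$ or if $x,y$ lie on a common constructed segment. Otherwise, the stage of the pair $(x,y)$ ensures that $y$ lies on some $S_\beta$ with $x_\beta=x$. By (∗), this segment is unique, and we put $\eta(x,y)=z_\beta-y$.

For $x\ne y$, the segment $[y,y+\eta(x,y)]$ lies in a constructed segment, which gives (C1). Identity (C2) is immediate in the first case. In the second, (∗) gives $\eta(x,z)=z_\beta-z$ for all $z\in S_\beta$, and (C2) follows. Assumption A holds in both cases.

Finally, let $f(x)<f(y)$. Then $f(y+\eta(x,y))<f(y)$, so $\eta(x,y)$ points in the descending direction of its segment. By (10), $\eta(x,y)^T\nabla f(y)<0$. □

**Remark 5.1.** For an integer polynomial, condition (ii) is first-order and hence decidable. All the polynomials of Theorem 4.1 satisfy it, since every point lies on a descent ray. The problem in Corollary 4.2 therefore remains undecidable among polynomials that are known to be preinvex for one kernel and pseudoinvex under Assumptions A and C for another.

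## 6. Conclusions

The table summarizes the problem of deciding whether an integer polynomial on $\mathbb R^n$ has a given property for some kernel.

| Property | Status |
|---|---|
| Invexity or preinvexity, with no further condition | Decidable, by Tarski's theorem |
| Pseudoinvexity under Assumptions A and C, for $n\ge3$ and no minimizer | Decidable, by Theorem 5.1 |
| Preinvexity under Assumption C | Undecidable, by Corollary 4.2 |
| Invariant monotonicity of the gradient under Assumptions A and C | Undecidable, by Corollary 4.2 and Remark 2.1 |

Thus, Theorem 2.1 of Ref. 5 cannot be improved to an effective test on the function alone. For one polynomial, ZFC, if consistent, does not even settle whether a C-kernel exists. Our arguments do not address continuous kernels or polynomials that attain their minimum, and they do not determine the least dimension or degree at which undecidability occurs.

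## References

1. HANSON, M. A., *On Sufficiency of the Kuhn–Tucker Conditions*, Journal of Mathematical Analysis and Applications, Vol. 80, pp. 545–550, 1981.
2. WEIR, T., and MOND, B., *Pre-Invex Functions in Multiple Objective Optimization*, Journal of Mathematical Analysis and Applications, Vol. 136, pp. 29–38, 1988.
3. BEN-ISRAEL, A., and MOND, B., *What Is Invexity?*, Journal of the Australian Mathematical Society, Series B, Vol. 28, pp. 1–9, 1986.
4. MOHAN, S. R., and NEOGY, S. K., *On Invex Sets and Preinvex Functions*, Journal of Mathematical Analysis and Applications, Vol. 189, pp. 901–908, 1995.
5. YANG, X. M., YANG, X. Q., and TEO, K. L., *Generalized Invexity and Generalized Invariant Monotonicity*, Journal of Optimization Theory and Applications, Vol. 117, pp. 607–625, 2003.
6. ZĂLINESCU, C., *A Critical View on Invexity*, Journal of Optimization Theory and Applications, Vol. 162, pp. 695–704, 2014.
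7. NISHIOKA, A., *Revisiting Invex Functions: Explicit Kernel Constructions and Characterizations*, arXiv:2510.05523, 2025.
8. AHMADI, A. A., OLSHEVSKY, A., PARRILO, P. A., and TSITSIKLIS, J. N., *NP-Hardness of Deciding Convexity of Quartic Polynomials and Related Problems*, Mathematical Programming, Vol. 137, pp. 453–476, 2013.
9. BLÄSER, M., DUTTA, S., and JINDAL, G., *Problems from Optimization and Computational Algebra Equivalent to Hilbert's Nullstellensatz*, arXiv:2510.19704, 2025.
10. LACZKOVICH, M., *Closed Sets without Measurable Matching*, Proceedings of the American Mathematical Society, Vol. 103, pp. 894–896, 1988.
11. SIERPIŃSKI, W., *Hypothèse du Continu*, Monografie Matematyczne, Warsaw, Poland, 1934.
12. SCHMERL, J. H., *Chromatic Numbers of Algebraic Hypergraphs*, arXiv:1408.4716, 2014.
13. BOCHNAK, J., COSTE, M., and ROY, M. F., *Real Algebraic Geometry*, Springer, Berlin, Germany, 1998.
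14. KECHRIS, A. S., *Classical Descriptive Set Theory*, Springer, New York, NY, 1995.
15. MATIYASEVICH, Y. V., *Hilbert's Tenth Problem*, MIT Press, Cambridge, MA, 1993.
16. CONWAY, J. H., and CROFT, H. T., *Covering a Sphere with Congruent Great-Circle Arcs*, Proceedings of the Cambridge Philosophical Society, Vol. 60, pp. 787–800, 1964.
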